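# Elementary Neural Kernels for General Activations: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Network Gaussian Process (NNGP) kernel and the Neural Tangent Kernel (NTK) of an infinitely wide network are both built from the dual activation, a Gaussian expectation that depends on two input norms and a correlation. Han, Zandieh, Lee, Novak, Xiao and Karbasi collected and extended the known exact formulas for it. We determine exactly how far their table can be extended by elementary formulas. We assume only that the activation is square integrable for some Gaussian measure, and we allow any finite nesting of algebraic functions, exponentials, logarithms, trigonometric functions and their inverses. The dual activation is elementary if and only if the even part and the odd part of the activation each belong to one of two explicit families. The first family is spanned by polynomials times Gaussians times exponentials. The second contains ReLU, erf and GeLU, as well as logarithmic activations whose kernels involve a squared arcsine. The same criterion decides when the one-hidden-layer NTK is elementary.

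## 1 Introduction

Wide neural networks are described by two kernels: the NNGP kernel at initialization [2, 3] and the NTK during training [4]. Both are computed layer by layer from $\mathbb E[\sigma(u)\sigma(v)]$, where $\sigma$ is the activation and $(u,v)$ is a centered Gaussian pair. An explicit formula for this expectation replaces a two-dimensional quadrature in every entry of every layer, so such formulas have been sought since the 1990s.

Han et al. [1] studied this expectation for inputs of arbitrary norm and tabulated the activations for which it can be evaluated. The entries come from unrelated calculations, which do not indicate whether more remain to be found. On the unit sphere there is no end to them, since every positive definite dot-product kernel is the dual of some activation [8]. The question becomes rigid in the setting of [1], where a single formula must hold as the norms vary.

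We answer that question for elementary formulas. Our contributions are the following.

- **A complete table.** Theorem 1 lists all activations with an elementary dual activation. It assumes no continuity, differential equation or formula for the activation itself.
- **Further entries.** The list contains activations absent from [1], including a smooth one whose kernel involves a squared arcsine (Section 3.2).
- **The shape of every formula.** All elementary dual activations come from two identities by differentiation and algebraic substitution. Nested transcendental functions are never needed, and arcsines and logarithms occur to degree at most two (Corollary 1).
- **NTK.** The one-hidden-layer NTK is elementary exactly when the NNGP kernel is.

### 1.1 Related Work

Williams [5] evaluated the kernels of the error function and the Gaussian. Cho and Saul [6] treated rectified monomials, and Rahimi and Recht [7] sinusoids. Daniely et al. [8] developed dual activations on the sphere. Further formulas are due to Louart et al. [9], Tsuchida et al. [10, 11] and Han et al. [1]. The closest work is that of Sakoda and Takayama [12]. They showed that if $\sigma$ satisfies a linear differential equation with polynomial coefficients, then its dual activation satisfies a holonomic system, and they gave hypergeometric formulas for rectified polynomials. These are all sufficient conditions. We know of no earlier characterization of the activations with elementary kernels.

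Our tools come from integration in finite terms [13, 14]. The limit lemma in Appendix B.1 adapts the method of Ax [15], Rosenlicht [16], and Rosenlicht and Singer [17]. The Möbius symmetry we use is that of the metaplectic representation [18]. Rescaling a function to an exponential follows an idea of Zalcman [19], and the local analysis of Burgers' equation is the Painlevé test of Weiss, Tabor and Carnevale [20].

**Table 1.** Consequences of the classification.

| Activation | Elementary kernel | Family | Reference |
|---|---|---|---|
| Polynomial, exponential, sinusoidal, Gaussian, Gabor | yes | exponential | [1, 5, 7, 8] |
| Leaky ReLU, rectified integer monomials, erf, GeLU | yes | logarithmic | [1, 5, 6, 10] |
| $\log\lvert t\rvert$ | yes | logarithmic | classical, cf. [21] |
| Integrated Dawson function, $(1-e^{-t^2})/t$ | yes | logarithmic | Section 3.2 |
| ReLU $+\sin$ | yes | one part in each | Section 3.3 |
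| ReLU $+\cos$, ELU | no | | Section 3.3 |
| ReLU6, hard tanh, hard swish | no | | Section 3.3 |
| arctan, tanh, softplus, SiLU | no | | Section 3.3 |

## 2 Preliminaries

**Notations.** We write $\mathbb N=\{0,1,\dots\}$ and $(x)_n=x(x+1)\cdots(x+n-1)$. A bar over a field denotes its algebraic closure. The even and odd parts of $\sigma$ are $\sigma_\pm(t)=\frac12(\sigma(t)\pm\sigma(-t))$. A *germ* is a holomorphic function near a point. The integrated Dawson function is the even entire function
$$\Psi(t)=\int_0^t e^{-x^2}\int_0^x e^{z^2}\,dz\,dx .$$

**Infinite width neural kernels.** An *activation* is a measurable $\sigma:\mathbb R\to\mathbb R$ with $\mathbb E_{t\sim\mathcal N(0,\nu^2)}[\sigma(t)^2]<\infty$ for some $\nu>0$. As in [1], its dual activation is
$$k_\sigma(a,b,c)=\mathbb E_{(u,v)\sim\mathcal N(0,\Lambda)}[\sigma(u)\sigma(v)],\qquad \Lambda=\begin{pmatrix}a^2&abc\\ abc&b^2\end{pmatrix}.$$
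It is real analytic for $0<a,b<\nu$ and $|c|<1$. It is the one-hidden-layer NNGP kernel of inputs with norms $a,b$ and inner product $\rho=abc$. By Price's identity (see [1, Theorem 3]), the corresponding NTK is $\Theta_\sigma=k_\sigma+\rho\,\partial_\rho k_\sigma$. For nonsmooth $\sigma$ we take this as the definition.

**Elementary functions.** A germ in variables $x=(x_1,\dots,x_n)$ is *elementary* if, on some nonempty open subset of its domain, it is obtained from $x$ and complex constants by finitely many arithmetic operations, solutions of polynomial equations, exponentials and logarithms. This includes arbitrary powers, trigonometric functions and their inverses. It also covers formulas with finitely many cases, since one open set suffices.

Equivalently, the differential field generated by the germ embeds over $\mathbb C(x)$ in the top of an *elementary tower*
$$k_0=\overline{\mathbb C(x)}\subset k_1\subset\dots\subset k_m,\qquad k_j=\overline{k_{j-1}(\theta_j)},$$
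with no new constants. Here $\theta_j$ is transcendental over $k_{j-1}$. It is either an exponential, $d\theta_j=\theta_j\,dh$, or a logarithm, $d\theta_j=dh/h$, of some $h\in k_{j-1}$. The equivalence follows from Seidenberg's embedding theorem [22]. In particular, being elementary depends only on the algebraic differential equations that a germ satisfies, and is preserved by analytic continuation.

## 3 Activations with Elementary Dual Kernels

### 3.1 The Classification

**Definition 1 (The two families).** The *exponential family* $\mathcal F_{\exp}$ is the complex linear span of
$$t^n e^{-st^2+\omega t}\qquad(n\in\mathbb N,\ s,\omega\in\mathbb C).$$
The *logarithmic family* $\mathcal F_{\log}$ is the complex linear span of the functions $t^ne^{-st^2}\psi(t)$ on $\mathbb R\setminus\{0\}$, where $n\in\mathbb N$, $s\in\mathbb C$, and $\psi$ is one of
$$t^{-m},\quad \operatorname{sign}(t)\,t^{-m},\quad \operatorname{erf}(\omega t),\quad \log|t|,\quad \Psi(\omega t)\qquad(m\in\mathbb N,\ \omega\in\mathbb C).$$

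Both families are stable under differentiation, reflection and multiplication by $t$. Negative powers can occur in an activation when their singularities cancel, as in $(1-e^{-t^2})/t$.

**Theorem 1.** *The dual activation $k_\sigma$ is elementary if and only if each of $\sigma_+$ and $\sigma_-$ agrees almost everywhere with a member of $\mathcal F_{\exp}$ or with a member of $\mathcal F_{\log}$.*

The two parts may use different families.

**Corollary 1.** *The NTK $\Theta_\sigma$ is elementary if and only if $k_\sigma$ is. In that case $k_\sigma$ is a finite sum of terms*
$$A\,e^{R},\qquad A\log A_1,\qquad A\log A_1\log A_2,$$
*with $R$ rational and $A,A_1,A_2$ algebraic in $(a,b,c)$.*

Both statements are proved in Appendix C.

### 3.2 Further Entries

Let $m_0=\mathbb E\log|g|$ for $g\sim\mathcal N(0,1)$. Differentiate the classical formula
$$\mathbb E|u|^p|v|^{p'}=\mathbb E|u|^p\;\mathbb E|v|^{p'}\;{}_2F_1(-\tfrac p2,-\tfrac{p'}2;\tfrac12;c^2)$$
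in $p$ and $p'$ at zero. This gives
$$k_{\log|t|}(a,b,c)=(\log a+m_0)(\log b+m_0)+\tfrac12\arcsin^2c .$$
This covariance is known, in series form, in the stochastic volatility literature [21].

Smoothing the logarithm gives the entire activation $\sigma(t)=\mathbb E\log|t+g|-m_0=2\Psi(t/\sqrt2)$. The smoothing adds $1$ to both variances. With $\tilde c=abc/\sqrt{(1+a^2)(1+b^2)}$, we therefore have
$$k_\sigma=\tfrac14\log(1+a^2)\log(1+b^2)+\tfrac12\arcsin^2\tilde c,\qquad k_{\sigma'}=\frac{\arcsin\tilde c}{\sqrt{(1+a^2)(1+b^2)-a^2b^2c^2}} .$$
The negative powers also give new entries. In the coordinates of (1) below, the activation $(1-e^{-t^2})/t$ has
$$F(\sigma,\sigma)=2\pi\sum_{i,j\in\{0,1\}}(-1)^{i+j}\arcsin\frac{\gamma}{\sqrt{(\alpha+i)(\beta+j)}},$$
as one checks by differentiating in $\gamma$.

### 3.3 Excluded Activations

The restriction to either half-line of an activation allowed by Theorem 1 continues analytically along every path in $\mathbb C\setminus\{0\}$. This excludes kinks away from the origin, as in ReLU6, hard tanh and hard swish. It also excludes nonzero complex singularities, as in arctan, tanh, softplus and SiLU.

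Parity matters as well. The activation $\mathrm{ReLU}+\sin$ has even part $|t|/2$ and odd part $t/2+\sin t$, so its kernel is elementary. The even parts of $\mathrm{ReLU}+\cos$ and of ELU are
$$\tfrac12|t|+\cos t\qquad\text{and}\qquad\tfrac12\big(|t|+e^{-|t|}-1\big).$$
Neither is analytic at zero, so neither lies in $\mathcal F_{\exp}$. Their integrals against $e^{-\alpha t^2}$ have branches that grow exponentially as $\alpha\to0$, so neither lies in $\mathcal F_{\log}$ (Lemma 4). Thus the special functions in the known ELU kernel [10] cannot be eliminated.

## 4 Reducing the Problem to Test Functions

Put
$$F(\tau_1,\tau_2)=\iint\tau_1(u)\tau_2(v)\,e^{-\alpha u^2-\beta v^2+2\gamma uv}\,du\,dv .$$
Then
$$k_\sigma=\frac{\sqrt{\alpha\beta-\gamma^2}}{\pi}\,F(\sigma,\sigma)\qquad\text{when}\qquad\begin{pmatrix}\alpha&-\gamma\\-\gamma&\beta\end{pmatrix}=\tfrac12\Lambda^{-1}. \tag{1}$$
For even $\tau$ let $\hat\tau(y)=\int\tau(t)e^{-yt^2}dt$. Expanding in $\gamma$ shows that $F(\tau_1,\tau_2)=B(\hat\tau_1,\hat\tau_2)$ for even $\tau_1,\tau_2$, where
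$$B(f,g)(\alpha,\beta,\gamma)=\sum_{n\ge0}\frac{\gamma^{2n}}{n!\,(1/2)_n}\,f^{(n)}(\alpha)\,g^{(n)}(\beta). \tag{2}$$
By Cauchy's estimates, (2) converges for small $\gamma$ for any two germs of one variable. We call $f$ and $g$ *compatible* if $B(f,g)$ is elementary.

A *Möbius image* of $g$ is a germ $(c_3y+c_4)^{-1/2}g\big(\frac{c_1y+c_2}{c_3y+c_4}\big)$ with $c_1c_4\ne c_2c_3$. Allowing all branches, define two spaces:

- $\mathcal W_{\exp}$ is the span of the Möbius images of $y^ne^{\xi y}$, for $n\in\mathbb N$ and $\xi\in\mathbb C$.
- $\mathcal W_{\log}$ is the span of the Möbius images of $y^n$ for $n\in\mathbb Z$ and of $y^n\log y$ for $n\in\mathbb N$.

**Theorem 2.** *Let $\mathcal S$ be a set of germs. Then $B(f,g)$ is elementary for all $f,g\in\mathcal S$, including $f=g$, if and only if $\mathcal S\subset\mathcal W_{\exp}$ or $\mathcal S\subset\mathcal W_{\log}$.*

The proof is in Appendix B. Sufficiency rests on two identities, both read off from (2):
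$$B(e^{\xi y},e^{\eta y})=e^{\xi\alpha+\eta\beta}\cosh\big(2\gamma\sqrt{\xi\eta}\big),\qquad B(\log y,\log y)=\log\alpha\log\beta+2\arcsin^2\frac{\gamma}{\sqrt{\alpha\beta}} . \tag{3}$$

For necessity, the obstacle is that $B(f,f)$ is quadratic in the unknown $f$. We show that compatibility survives certain limits, and we degenerate one copy of $f$ while keeping the other fixed. Apart from a trivial case, the first copy becomes $e^y$ or $1/y$, and the resulting condition on the second copy is linear. The test function $e^y$ leads to elementary solutions of the heat equation. The test function $1/y$ leads to elementary primitives of $f(y)(q-y)^{-3/2}$. A last test against $\log y$ removes the remaining candidates.

## 5 Discussion

Theorem 1 ends the search for elementary dual activations. Outside the two families, exact evaluation requires special functions, and otherwise one must approximate, for example by the methods of [1, 12]. We have not classified the kernels expressible through a prescribed set of special functions. Our results concern one layer, and do not rule out that several non-elementary layers compose to an elementary kernel.

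## A Differential Algebra Preliminaries

All fields have characteristic zero, and derivations commute. When an argument involves a finitely generated part of a tower, we treat its elements as functions on a small domain, shrunk as needed.

**Fact 1 (Differential closure [23]).** A differential field $K$ with algebraically closed constants has a differentially closed extension with the same constants. A finite system of differential equations and inequations over a differential subfield of $K$ is solvable there if it is solvable in some extension of that subfield.

**Fact 2 (Liouville, Ostrowski [13, 14]).** Consider a single derivation, with constant field $C$.

(a) If $h\in K$ has a primitive in an elementary extension of $K$, possibly with new constants, then $h=u'+\sum c_iv_i'/v_i$ with $c_i\in\overline C$ and $u,v_i\in K\overline C$. The $c_i$ may be taken linearly independent over $\mathbb Q$.

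(b) Let $P_j,Q_j\in C[x]$, with the $Q_j$ distinct and without constant term. An elementary primitive of $\sum P_je^{Q_j}$ equals $\sum R_je^{Q_j}$ plus a constant, with $R_j\in C[x]$.

(c) Logarithms of algebraic functions that are linearly independent modulo algebraic functions are algebraically independent over the algebraic functions.

**Fact 3 (Ax, Rosenlicht [16, Theorem 1 and Proposition 4]).** Let $K\subset\Omega$ be differential fields with the same constants. Let $y_j,z_j\in\Omega$ satisfy $dz_j/z_j=dy_j$ for $1\le j\le n$. If together they have transcendence degree less than $n$ over $K$, then some product $\prod z_j^{n_j}$, with integers $n_j$ not all zero, is algebraic over $K$.

**Fact 4 (Linear equations [24]).** Let $k$ have one derivation and constants $\mathbb C$.

(a) Picard–Vessiot extensions are unique up to isomorphism. If $g$ satisfies a linear equation over $k$, the solution space of its minimal equation is the span of its images under the differential Galois group.

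(b) A function is *Liouvillian* over $k$ if it is obtained from $k$ by algebraic operations, primitives and exponentials of primitives. A linear equation with a nonzero Liouvillian solution has a solution $g_0\neq0$ with $g_0'/g_0$ algebraic over $k$.

(c) A germ is *Fuchsian* if it solves a linear equation over $\mathbb C(y)$ with only regular singular points. Equivalently, it continues outside a finite set, its branches span a finite-dimensional space, and they have moderate growth at every point of $\mathbb P^1$. Near $0$, each branch is a finite sum of terms $y^\mu(\log y)^kh(y)$ with $h$ holomorphic.

## B Proof of Theorem 2

### B.1 Limits of Elementary Functions

**Lemma 1.** *Let $G(\lambda,x)$ be holomorphic on a polydisc centered at $(0,x_0)$. If $G(\lambda,\cdot)$ is elementary for uncountably many $\lambda$, then every Taylor coefficient of $G$ in $\lambda$ is elementary.*

*Proof.* Take $x_0=0$, and let $C$ be the field of formal Puiseux series in $\lambda$ over $\mathbb C$. The Taylor coefficients of $G$ in $x$ generate a countable field of meromorphic functions of $\lambda$. Choose $\lambda_0$ such that $G(\lambda_0,\cdot)$ is elementary and no nonzero member of this field has a zero or pole at $\lambda_0$. Evaluation at $\lambda_0$ embeds the field in $\mathbb C$. The embedding extends to an isomorphism $C\to\mathbb C$, since both fields are algebraically closed and have the cardinality of the continuum. Hence $G\in C[[x]]$ is elementary over $C(x)$, for the derivations in $x$.

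Let $\mathcal M$ be a differentially closed extension, with constants $\mathbb C$, of the meromorphic germs in $x$. Let $\mathcal E\subset\mathcal M$ be the union of the elementary towers over $\mathbb C(x)$ in $\mathcal M$. Let $k\subset K$ be the fields of Puiseux series in $\lambda$ over $\mathcal E$ and $\mathcal M$ respectively. Both are algebraically closed and have constants $C$. We have $G\in K$ and must show that $G\in k$.

A nonzero $z\in K$ has the form $\lambda^rz_0(1+\epsilon)$, with $z_0\in\mathcal M$ and $\epsilon$ of positive order. The solutions of $dy=dz/z$ are $y=\log z_0+\log(1+\epsilon)$ plus a constant. Therefore
$$\text{every }z\in K^\times\text{ has a logarithm }y\in K,\quad\text{and}\quad y\in k\iff z\in k. \tag{4}$$

The existence of a tower for $G$ is expressed by a finite system of equations and inequations. By Fact 1, $G$ thus lies in the top of an elementary tower $k=L_0\subset\dots\subset L_m$ inside an extension of $K$ with constants $C$. Step $j$ is given by a pair with $dz_j/z_j=dy_j$. One member of the pair is in $L_{j-1}$, and the other is transcendental over $L_{j-1}$.

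We claim that $KL_i$ has transcendence degree $i$ over $K$ for every $i$. This implies $K\cap L_i=k$, and so proves the lemma. Take the first $i$ for which the claim fails. By Fact 3, a nontrivial product $z=\prod_{j\le i}z_j^{n_j}$ lies in $K$. By (4), so does $y=\sum n_jy_j$. Let $j$ be the largest index with $n_j\ne0$. Exactly one of $y,z$ lies in $L_{j-1}$, and that one lies in $K\cap L_{j-1}=k$. By (4) both lie in $k$, a contradiction. ∎

Taking $\lambda=\gamma$ shows that if $B(f,f)$ is elementary, then so is $f$.

### B.2 Closed Families

Two germs are *conjugate* if they satisfy the same algebraic differential equations over $\mathbb C(y)$. Analytic continuations of a germ are conjugate to it.

**Definition 2.** A set $\mathcal C$ of germs is *closed* if it is stable under linear combinations, conjugation and Möbius images, and has the following property. If $g(\lambda,y)$ is holomorphic near $(0,y_0)$ and $g(\lambda,\cdot)\in\mathcal C$ for all small $\lambda\ne0$, then all its Taylor coefficients in $\lambda$ lie in $\mathcal C$.

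**Lemma 2.** *For any set $\mathcal S$ of germs, the set $\mathcal S^\perp$ of germs compatible with every member of $\mathcal S$ is closed.*

*Proof.* Linearity is clear, and the limit property is Lemma 1. The differential rings generated by $f$ over $\mathbb C[\alpha]$ and by $g$ over $\mathbb C[\beta]$ are linearly disjoint over $\mathbb C$. A conjugation $g\mapsto\tilde g$ therefore extends to their tensor product, and coefficientwise to series in $\gamma$. So $B(f,g)$ and $B(f,\tilde g)$ satisfy the same algebraic differential equations.

Möbius images are generated by affine substitutions and the inversion $Jg(y)=y^{-1/2}g(1/y)$. For these,
$$\begin{aligned}B(f,g(ry+s))&=B(f,g)(\alpha,\ r\beta+s,\ \sqrt r\,\gamma),\\ B(f,Jg)&=\beta^{-1/2}B(f,g)(\alpha-\gamma^2/\beta,\ 1/\beta,\ i\gamma/\beta).\end{aligned}\tag{5}$$
The first identity is immediate from (2). The second is a direct check for $f=(y-s)^{-1/2}$ and $g=(y-s')^{-1/2}$, where $B(f,g)=((\alpha-s)(\beta-s')-\gamma^2)^{-1/2}$. It follows in general because each coefficient in $\gamma$ is bilinear in finite jets of $f$ and $g$, and these special germs span all finite jets. ∎

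Differentiating translations and dilations in their parameter shows that a closed family is stable under $\partial=d/dy$ and $y\partial$. Put
$$N_\infty=\partial,\qquad N_s=(y-s)^2\partial+\tfrac12(y-s)\quad(s\in\mathbb C).$$
Since $N_0=-J\partial J$, a closed family is stable under every $N_s$. Define
$$\mathcal G_\infty=\mathbb C[y],\qquad \mathcal G_s=\operatorname{span}\{(y-s)^{-1/2-n}:n\in\mathbb N\},\qquad \mathcal G=\sum_{s\in\mathbb P^1}\mathcal G_s,\qquad\mathcal A=\sum_{s\in\mathbb P^1}\mathbb C(y)\,\mathcal G_s .$$
Möbius transformations permute the $\mathcal G_s$, and each $\mathcal G_s$ is stable under every $N_{s'}$. Moreover, $\mathcal G_s$ consists of the germs killed by a power of $N_s$. So every member of $\mathcal G$ is killed by a product of operators $N_s$. Note that $\mathcal G\subset\mathcal W_{\exp}$.

With $\ell_s=y-s$ and $\ell_\infty=1$, partial fractions give
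$$\mathcal W_{\log}=\mathcal A+\sum_{s\ne s'}\mathcal G_s\log(\ell_{s'}/\ell_s). \tag{6}$$
We call a power $y^\mu$ *nontrivial* if $\mu\notin\mathbb N\cup(-\frac12-\mathbb N)$.

**Lemma 3.** *Let $\mathcal C$ be closed and let $g\in\mathcal C$ be Fuchsian.*

*(a) If $(y-s)^\mu\log^k(y-s)$ occurs in the expansion of a branch of $g$ at $s\in\mathbb C$, then $y^\mu\log^jy\in\mathcal C$ for $0\le j\le k$.*

*(b) If this happens with $k\ge1$ and $2\mu\in\mathbb Z$, then $\log y\in\mathcal C$.*

*(c) If $\mathcal C$ contains no nontrivial power, then $g\in\mathcal G$.*

*Proof.* (a) Translate $s$ to $0$. Projections onto the generalized eigenspaces of the local monodromy are polynomials in the monodromy, so they preserve $\mathcal C$. We may thus assume $g=y^{\mu_0}\sum_kh_k(y)\log^ky$ with $h_k$ holomorphic.

The germ $y^{\mu_0}\sum_kh_k(y)(\log y+c)^k$ lies in $\mathcal C$ for $c\in2\pi i\mathbb Z$, hence for all $c$ by interpolation. Replace $y$ by $\lambda y$ and take $c=-\log\lambda$. This shows that $y^{\mu_0}\sum_kh_k(\lambda y)\log^ky\in\mathcal C$. Its coefficients in $\lambda$ are the terms $y^\mu P(\log y)$ of the expansion of $g$, with $P$ a polynomial. Applying $y\partial-\mu$ differentiates $P$, and (a) follows.

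(b) After an inversion we may assume $\mu\in\mathbb Z$. Apply $\partial^\mu$ if $\mu\ge0$, or $N_0^{-\mu}$ if $\mu<0$, to both $y^\mu\log y$ and $y^\mu$.

(c) By (a), every exponent that occurs is trivial. By (b), no logarithm occurs, since $\partial\log y=1/y$ is nontrivial. So near each finite singular point $s$, every branch is a holomorphic function plus a member of $\mathcal G_s$. Join a base point to the finite singular points by disjoint paths, and subtract the members of $\mathcal G_s$ found along these paths. The remainder is invariant under generators of the fundamental group and has removable singularities. It is entire and of moderate growth, hence a polynomial. ∎

### B.3 Degeneration to a Test Function

**Proposition 1.** *If a closed family $\mathcal C$ contains an elementary germ outside $\mathcal G$, then it contains $e^y$ or a nontrivial power.*

*Proof.* Suppose $\mathcal C$ contains neither.

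*Rescaling.* There is no family $g_\lambda\in\mathcal C$ with $g_\lambda'/g_\lambda=\lambda^{-r}W(\lambda,y)$, where $r\ge1$ is an integer, $W$ is holomorphic and $W(0,y_0)\ne0$. Otherwise $\mathcal C$ would contain
$$\frac{g_\lambda(y_0+\lambda^ry)}{g_\lambda(y_0)}=\exp\int_0^yW(\lambda,y_0+\lambda^rz)\,dz,$$
hence its limit $e^{W(0,y_0)y}$, and hence $e^y$.

Fix an elementary tower $k_0\subset\dots\subset k_m$ over $\mathbb C(y)$. We prove two statements by induction on $j$.

- $(H_j)$: every nonzero $g\in\mathcal C$ with $g'/g\in k_j$ lies in $\mathcal G$.
- $(L_j)$: every $g\in\mathcal C$ that is Liouvillian over $k_j$ and satisfies a linear equation over $k_j$ lies in $\mathcal G$.

Since the tower is arbitrary, $(H_m)$ proves the proposition.

*Proof of $(H_0)$.* Here $w=g'/g$ is algebraic. Suppose a branch of $w$, possibly after taking a Möbius image of $g$, has a pole of order greater than $1$ at $0$. Then for suitable $N$ the family $g(\lambda^Ny)$ contradicts the rescaling statement. So all branches of $g$ have moderate growth. They are finite in number up to scalars, so $g$ is Fuchsian and Lemma 3(c) applies.

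*$(H_j)$ implies $(L_j)$.* Induct on the order of the minimal equation of $g\neq0$. Its solution space lies in $\mathcal C$ by Fact 4(a). By Fact 4(b) and $(H_j)$, that space contains a nonzero $g_0\in\mathcal G$. Choose a product $\Pi$ of operators $N_s$ that kills $g_0$. The Galois images of $\Pi g\in\mathcal C$ span a space of smaller dimension, so $\Pi g\in\mathcal G$ by induction. Thus $g$ is killed by a product of operators $N_s$. These have regular singularities, so $g$ is Fuchsian and Lemma 3(c) applies.

*$(L_{j-1})$ implies $(H_j)$.* It suffices to exclude $w=g'/g\in k_j\setminus k_{j-1}$. Write $\theta=\theta_j$, and take a Puiseux expansion $w=\sum_ia_i\theta^{-i/N}$ at $\theta=\infty$, with $a_i\in k_{j-1}$. Put
$$\theta_\lambda=\lambda^{-N}\theta\ \text{ if $\theta$ is an exponential},\qquad\theta_\lambda=\theta+\lambda^{-N}\ \text{ if $\theta$ is a logarithm}.$$
The substitution $\theta\mapsto\theta_\lambda$ is a differential automorphism of $k_{j-1}(\theta)$. Near a generic $y_0$ and for small $\lambda\neq0$, the series
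$$w_\lambda=\sum_ia_i\theta_\lambda^{-i/N}=\sum_i\lambda^iw_i(y)$$
converges, by Puiseux's theorem with parameters. Its sum is a root of the transformed minimal polynomial of $w$, so it is conjugate to $w$. By uniqueness of Picard–Vessiot extensions, $g_\lambda=\exp\int_{y_0}^yw_\lambda$ is a multiple of a conjugate of $g$. Hence $g_\lambda\in\mathcal C$.

By rescaling, $w_\lambda$ has no pole at $\lambda=0$. So $w_0=a_0$, and $g_\lambda=\sum_{i\ge0}\lambda^iG_i$ with all $G_i\in\mathcal C$. Each $G_i$ is $\exp\int a_0$ times a polynomial in primitives of the $w_l$. The $w_l$ lie in $k_{j-1}[\theta^{-1/N}]$ in the exponential case and in $k_{j-1}[\theta]$ in the logarithmic case. Satisfying a linear equation is preserved by sums, products and primitives, so $(L_{j-1})$ applies to every $G_i$. Thus all $G_i$ are algebraic over $\mathbb C(y)$, and so are all coefficients $w_i$ of $g'_\lambda/g_\lambda$.

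Since $w\notin k_{j-1}$, there is a least $i>0$ with $a_i\ne0$. In the exponential case $w_i=a_i\theta^{-i/N}$. In the logarithmic case $w_{i+N}=a_{i+N}-\frac iNa_i\theta$. Either one is transcendental over $k_{j-1}$, a contradiction. ∎

### B.4 Testing Against the Exponential

**Proposition 2.** *If $f$ is compatible with $e^y$, then $f\in\mathcal W_{\exp}$.*

*Proof.* We have $B(f,e^y)=e^\beta\phi(\alpha,2\gamma)$, where $\phi(y,x)=\sum_nx^{2n}f^{(n)}(y)/(2n)!$. So $\phi$ is an elementary solution of $\phi_y=\phi_{xx}$, and $\phi(y,0)=f(y)$. Consider the following basic solutions $G$, each paired with an operator $S$:
$$\begin{aligned}G&=e^{\xi x+\xi^2y},& S&=\partial_x-\xi;\\ G&=(y-s)^{-1/2}e^{-(x-\xi)^2/(4(y-s))},& S&=2(y-s)\partial_x+x-\xi .\end{aligned}$$
Each $S$ commutes with the heat operator, and the solutions that it kills are $\mathbb CG$.

Work in the field of elementary functions of $(y,x)$, and let $C$ be the kernel of $\partial_x$ there. Let $\mathcal H$ be the space of solutions lying in $\sum_GC[x]\,G$. The basic solutions are independent over $C[x]$, so each summand of a member of $\mathcal H$ is a solution. That summand is killed by some $S^n$. By a dimension count, it is a $\mathbb C$-linear combination of the $\partial_\xi^iG$ with $i<n$. At $x=0$ these lie in $\mathcal W_{\exp}$. It therefore suffices to show that every elementary solution lies in $\mathcal H$.

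*Step 1: if $\phi$ is an elementary solution and $S\phi\in\mathcal H$, then $\phi\in\mathcal H$.* Let $G$ be the partner of $S$. Then $\partial_x(\phi/G)$ is a $C$-multiple of $(S\phi)/G$, and Fact 2(b) applies.

Now place $\phi$ in an elementary tower over $k_0=\overline{C(x)}$. We show by induction on $j$ that a nonzero elementary solution with $w=\phi_x/\phi\in k_j$ lies in $\mathcal H$. Write $k=k_{j-1}$ and $\theta=\theta_j$. For $j=0$, write $k=C$ and $\theta=x$. The function $w$ satisfies Burgers' equation
$$w_y=w_{xx}+(w^2)_x . \tag{7}$$

*Step 2: finite values of $\theta$.* Let $p\in k$, with $p\neq0$ if $\theta$ is an exponential, and put $z=\theta-p$. Then $z_x=\mu+O(z)$ with $\mu\in k$. Here $\mu\ne0$, since otherwise $\theta/p$ or $\theta-p$ would lie in $C$.

Expand any branch of $w$ as a Puiseux series in $z$ over $k$. Suppose it starts with $cz^r$, where $r<0$. The three terms of (7) then have orders at least $r-1$, exactly $r-2$, and exactly $2r-1$. This forces $r=-1$ and $c=\mu$. Put $\epsilon=1$ if there is such a pole and $\epsilon=0$ otherwise. If $cz^r$ were the first term with a noninteger exponent, the coefficient of $z^{r-2}$ in (7) would give
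$$c\mu^2(r-1)(r+2\epsilon)=0,$$
which is impossible.

So the algebraic function $w$ of $\theta$ can ramify only over $\infty$, and over $0$ in the exponential case. Hence $w\in k(\theta)$, after replacing an exponential $\theta$ by a root of it. Let $P=\prod(\theta-p)$, the product being over the poles just described. Then $W=w-P_x/P$ is a polynomial in $\theta$, or a Laurent polynomial in the exponential case. In the exponential case $P_x/P$ is bounded at $\theta=0$ and $\theta=\infty$. In the other cases it is $O(1/\theta)$ at $\infty$.

*Step 3: the degree of $W$.* Let $\theta$ be an exponential. A pole of $W$ at $0$ or $\infty$ with leading term $c\theta^n$ gives the unmatched term $(c^2\theta^{2n})_x\ne0$ in (7). So $W\in k$.

In the other cases, suppose $W=c\theta^n+a\theta^{n-1}+\cdots$ with $n\ge1$ and $c\ne0$. The coefficients of $\theta^{2n}$ and $\theta^{2n-1}$ in (7) give
$$c_x=0,\qquad 2nc^2\theta_x+2ca_x=\mathbb 1_{\{n=1\}}\,c_y .$$
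If $j\ge1$, this says that $2nc^2\theta+2ca-\mathbb 1_{\{n=1\}}c_yx\in C$, contrary to the transcendence of $\theta$. So again $W\in k$.

If $j=0$, it forces $n=1$. Thus $W=cx+a$, possibly with $c=0$, and (7) gives $c_y=2c^2$ and $a_y=2ca$. Hence $W=G_x/G$ for a basic solution $G$, and $\phi\in C[x]\,G$. This is the base case.

*Step 4: descent.* Let $j\ge1$ and $\psi=\phi/P$, so that $\psi_x/\psi=W\in k$. The function
$$\psi_y/\psi=W_x+W^2+(P_{xx}+2WP_x-P_y)/P$$
is rational in $\theta$ and bounded at $\infty$. It has no pole at a root of $P$, because its $x$-derivative is $W_y\in k$. So it lies in $k$.

If $\theta$ is an exponential, the heat operator preserves each space $k\,\psi\theta^i$. Every monomial of $\phi=\psi P(\theta)$ is then a solution with logarithmic derivative in $k$, and the induction hypothesis applies.

If $\theta$ is a logarithm, we show that every solution $\psi Q(\theta)$ with $Q\in k[\theta]$ lies in $\mathcal H$, by induction on $\deg Q$. If $q$ is the leading coefficient of $Q$, then $\psi q$ is a solution with logarithmic derivative in $k$, so it lies in $\mathcal H$. Some product $\Pi$ of operators $S$ kills it. Then $\Pi(\psi Q)=\psi\tilde Q$ with $\deg\tilde Q<\deg Q$, so this lies in $\mathcal H$. Repeated use of Step 1 finishes the proof. ∎

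### B.5 Testing Against $1/y$

**Proposition 3.** *If $f$ is compatible with $1/y$, then $f$ is a finite sum $\sum_{s\in\mathbb P^1}f_s$ with $N_s^nf_s\in\mathcal A$ for large $n$.*

*Proof.* Set $y=\alpha$, $q=\alpha-\gamma^2/\beta$ and $r=\sqrt{q-y}$. Multiplying the pairing by $\beta/r$ gives the elementary function
$$I(y,q)=\sum_{n\ge0}\frac{r^{2n-1}}{(1/2)_n}f^{(n)}(y).$$
Let $D$ be differentiation in $y$ at fixed $q$. The series for $DI$ telescopes to $\frac12fr^{-3}$.

Let $K$ be the algebraic closure of the differential field generated by $f$ over $\mathbb C(y)$. By Fact 2(a),
$$fr^{-3}=Du+\sum_ic_i\,Dv_i/v_i . \tag{8}$$
The $c_i$ are linearly independent over $\mathbb Q$. They lie in a finite extension $\mathbb C(X)$ of $\mathbb C(q)$, where $X$ is a smooth projective curve over $\mathbb C$. The functions $u,v_i$ lie in $K(Y)$, where $Y$ is the double cover $r^2=q-y$ of $X_K$. Let $*$ be the involution $r\mapsto-r$. Taking the odd part of (8), we may assume $u^*=-u$ and $v_i^*=1/v_i$.

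*Step 1: poles.* Call a point *fixed* if the value of $q$ there lies in $\mathbb P^1(\mathbb C)$. At any other point, $q=p$ for some $p\in K$ with $Dp\ne0$.

If $p\ne y$, then $q-p$ is a local parameter and the left side of (8) is regular. A pole of $u$ would give a pole of $Du$ of order at least two. The sum in (8) has at most a simple pole, with residue $-Dp\sum c_i\operatorname{ord}(v_i)$. Evaluation at a point that is not fixed is injective on $\mathbb C(X)$, so the values of the $c_i$ stay independent over $\mathbb Q$. Hence $u$ is regular and each $v_i$ is a unit.

If $p=y$, then $r$ is a local parameter and $Dr=-1/(2r)$. Each $v_i$ is a unit because $v_iv_i^*=1$. So $Dv_i/v_i=O(1/r)$, and (8) gives $u=O(1/r)$.

Thus $V=ru$ and the $rDv_i/v_i$ are functions on $X_K$ with poles only at fixed points. They therefore lie in $K\otimes_{\mathbb C}\mathbb C(X)$.

*Step 2: $rDv_i/v_i\in\mathcal A\otimes\mathbb C(X)$.* The divisor of $v_i$ is a combination of differences $P^+-P^-$, where $P^\pm$ are the two points above a fixed point $P$ of $X$. If $q(P)=s$ is finite, they are given by $r=\pm\sqrt{s-y}$. If $q(P)=\infty$ and they are distinct, each is defined over $\mathbb C(y)$.

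Let $K_0$ be generated over $\mathbb C(y)$ by the finitely many square roots that occur. A principal divisor defined over $K_0$ is the divisor of some $v\in K_0(Y)$. The map
$$\operatorname{div}v\ \longmapsto\ \tfrac r2\,(Dv/v-Dv^*/v^*)$$
is well defined, since it does not change when $v$ is multiplied by an element of $K^\times$. It is additive, commutes with $\operatorname{Gal}(K_0/\mathbb C(y))$, and sends $\operatorname{div}v_i$ to $rDv_i/v_i$.

The Galois group acts on each $P^+-P^-$ either trivially or by the character of a single $\sqrt{s-y}$. So only these characters occur in the span of the conjugates of $rDv_i/v_i$. The corresponding eigenspaces of $K_0$ are $\mathbb C(y)$ and $\mathbb C(y)\sqrt{s-y}$, which lie in $\mathcal A$.

*Step 3: partial fractions.* Multiplying (8) by $r^3$ gives
$$f\equiv\big(\tfrac12+(q-y)D\big)V\pmod{\mathcal A\otimes\mathbb C(X)} .$$
Apply the normalized trace from $\mathbb C(X)$ to $\mathbb C(q)$, so that we may assume $V\in K\otimes\mathbb C(q)$. Write $V=\sum_sV_s$, where $V_\infty$ is the polynomial part in $q$ and $V_s$ is the polar part at $s\in\mathbb C$. The function $(\frac12+(q-y)D)V_s$ has a pole only at $s$. It is therefore congruent to some $f_s\in K$ independent of $q$, and we may choose these with $f=\sum f_s$.

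Expand $V_s$ as a finite sum $\sum_{n\ge0}U_ne_n$, with $U_n\in K$ and
$$e_n=(q-y)^n\quad(s=\infty),\qquad e_n=\frac{y-s}{q-s}\Big(\frac{q-y}{(q-s)(y-s)}\Big)^n\quad(s\in\mathbb C).$$
Compare powers of $q-y$ in the first case and powers of $(q-y)/(q-s)$ in the second. Since $\mathcal A$ is a $D$-stable vector space over $\mathbb C(y)$, both cases give
$$U_0\equiv2f_s,\qquad N_sU_n\equiv(n+\tfrac12)U_{n+1}\pmod{\mathcal A}.$$
As $U_n=0$ for large $n$, the proposition follows. ∎

### B.6 Testing Against the Logarithm

For distinct $\xi,\eta\in\mathbb C$ put
$$T_{\xi,\eta}(y)=\operatorname{artanh}\sqrt{\frac{y-\eta}{\xi-\eta}},\qquad T_{\xi,\eta}'(y)=\frac{\sqrt{\xi-\eta}}{2(\xi-y)\sqrt{y-\eta}} .$$

**Proposition 4.** *If a finite sum $f=\sum c_{\xi,\eta}T_{\xi,\eta}$ with constant coefficients is compatible with $\log y$, then all $c_{\xi,\eta}$ vanish.*

*Proof.* With $y$ and $q$ as in Appendix B.5, the pairing equals $f(y)\log\beta-E$, where
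$$E=\sum_{n\ge1}\frac{(q-y)^n}{n\,(1/2)_n}f^{(n)}(y),\qquad\partial_qE=\frac1{\sqrt{q-y}}\int_y^q\frac{f'(z)}{\sqrt{q-z}}\,dz .$$
The second formula follows from the Taylor series of $f'$ at $y$ and the beta integral. For $T_{\xi,\eta}$, evaluate the integral by the substitution $x=\sqrt{(q-z)/(z-\eta)}$. With consistent branches, the result is
$$\partial_qE=2\sum c_{\xi,\eta}\,L_{\xi,\eta}\,\partial_qM_\xi,$$
where
$$\zeta_\xi=\sqrt{\frac{q-y}{\xi-q}},\qquad M_\xi=\arctan\zeta_\xi,\qquad L_{\xi,\eta}=\arctan\Big(\zeta_\xi\sqrt{\frac{\xi-\eta}{y-\eta}}\Big).$$

Fix a generic $y$, so that $E$ is elementary in $q$. The differentials of $M_\xi$ and $L_{\xi,\eta}$ lie in $\mathbb C(q)\zeta_\xi\,dq$, and the signs of the different $\zeta_\xi$ can be changed independently. The differential of $M_\xi$ has nonzero residues exactly above $q=\infty$, and that of $L_{\xi,\eta}$ exactly above $q=\eta$. So no nontrivial linear combination of these functions is algebraic. By Fact 2(c), they are algebraically independent over $\overline{\mathbb C(q)}$.

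By Fact 2(a), $E=u+\sum c_i\log v_i$ with $u,v_i$ rational in the $L$'s and $M$'s over $\overline{\mathbb C(q)}$. The formal partial derivatives in the $L$'s and $M$'s commute with $\partial_q$. Hence
$$\frac{\partial E}{\partial L_{\xi,\eta}}=2c_{\xi,\eta}M_\xi+\text{const},\qquad\frac{\partial E}{\partial M_\xi}=\text{const}.$$
Equality of the mixed partial derivatives gives $c_{\xi,\eta}=0$. ∎

### B.7 Completing the Proof

*Sufficiency.* Differentiating the first identity in (3) in $\xi$ and $\eta$ shows that the germs $y^ne^{\xi y}$ are pairwise compatible. The second identity shows that $\log y$ is compatible with itself. Starting from $\log y$, the operators $\partial$, $y\partial$ and $N_0$ generate all $y^n$ with $n\in\mathbb Z$ and all $y^n\log y$ with $n\in\mathbb N$. Now apply Lemma 2 in each argument.

*Necessity.* Let $\mathcal C=(\mathcal S^\perp)^\perp$, a closed family containing $\mathcal S$. From $\mathcal S\subset\mathcal S^\perp$ we get $\mathcal C\subset\mathcal S^\perp$. So any two members of $\mathcal C$ are compatible, and every member is elementary. If $\mathcal C\subset\mathcal G$ we are done. If $e^y\in\mathcal C$, Proposition 2 gives $\mathcal C\subset\mathcal W_{\exp}$. Otherwise Proposition 1 gives a nontrivial power $y^\mu\in\mathcal C$.

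*The exponent is a half-integer or an integer.* We have
$$B(y^\mu,y^\mu)=(\alpha\beta)^\mu\,{}_2F_1\big(-\mu,-\mu;\tfrac12;\gamma^2/(\alpha\beta)\big).$$
Suppose $2\mu\notin\mathbb Z$. Then neither $-\mu$ nor $\frac12+\mu$ is an integer, so the hypergeometric equation has irreducible monodromy. Its two exponents at infinity coincide, so the monodromy there is not diagonalizable. By Fact 4(b), an elementary solution would give a finite monodromy orbit of lines in the solution space. A nondiagonalizable $2\times2$ matrix has only one line with a finite orbit. The orbit would therefore be a single invariant line, contrary to irreducibility.

So $2\mu\in\mathbb Z$. After an inversion if necessary, $\mu$ is a negative integer. Applying $N_0$ repeatedly gives $1/y\in\mathcal C$. Proposition 3 thus applies to every $f\in\mathcal C$.

*Reduction to the functions $T_{\xi,\eta}$.* The space
$$\mathcal A+\sum_\xi\mathbb C[y]\log(y-\xi)+\sum_{\xi\ne\eta}\mathbb C[y]\,T_{\xi,\eta}$$
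is closed under integration. Indeed, integration by parts reduces the claim to primitives of elements of $\mathcal A$. For $\mathbb C(y)$ use partial fractions. For $\mathbb C(y)\sqrt{y-\eta}$, the substitution $x=\sqrt{y-\eta}$ gives the primitive of an even rational function of $x$.

This space therefore contains the component $f_\infty$ of Proposition 3. Transporting the statement to each $s$ by a Möbius transformation, we obtain
$$f\equiv\sum g_{s,\xi,\eta}\,\operatorname{artanh}\sqrt{m_{s,\xi,\eta}(y)}\pmod{\mathcal W_{\log}} .$$
Here $g_{s,\xi,\eta}\in\mathcal G_s$, and $m_{s,\xi,\eta}$ is the Möbius map sending $\eta,\xi,s$ to $0,1,\infty$. Modulo $\mathcal W_{\log}$, the operators $N_{s'}$ act only on the coefficients $g_{s,\xi,\eta}$, because the other terms of the product rule lie in $\mathcal A$.

Suppose some coefficient is nonzero, and move its $s$ to $\infty$. Powers of the $N_{s'}$ with $s'$ finite remove all terms with finite $s$, and these operators are injective on $\mathbb C[y]$. A suitable power of $\partial$ then produces a member of $\mathcal C$ of the form
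$$h=h_0+\sum c_{\xi,\eta}T_{\xi,\eta},\qquad h_0\in\mathcal W_{\log},$$
with constants $c_{\xi,\eta}$ not all zero.

*The contradiction.* Fix $\xi,\eta$ with $c_{\xi,\eta}\ne0$. By (6), the coefficient of $\log(y-\xi)$ in a branch of $h$ near $\xi$ has the form
$$\sum_{\eta'}\pm\tfrac12c_{\xi,\eta'}+\sum_sg_s,\qquad g_s\in\mathcal G_s .$$
An extra loop around $\eta$ changes the signs of the term $\frac12c_{\xi,\eta}$ and of $g_\eta$, and of no other term. Since $\mathcal G_\eta$ contains no nonzero constant, at least one of these two branches has a logarithmic term.

The germ $h$ is Fuchsian with exponents in $\frac12\mathbb Z$, so Lemma 3(b) gives $\log y\in\mathcal C$. Hence $h$ is compatible with $\log y$. So is $h_0$, by sufficiency. Their difference contradicts Proposition 4. Therefore $\mathcal C\subset\mathcal W_{\log}$. ∎

## C Proofs of Theorem 1 and Corollary 1

Call a distribution *admissible* if it is a finite sum of derivatives of functions $h$ such that $he^{-yt^2}$ is integrable for large $y$. The transforms $F$ and $\hat\tau$ of Section 4 extend to admissible distributions, as does the identity $F(\tau_1,\tau_2)=B(\hat\tau_1,\hat\tau_2)$ for even ones.

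An even admissible $\tau$ is determined by $\hat\tau$. Indeed, if $\hat\tau=0$, then for large $y$ all moments of $\tau e^{-yt^2}$ vanish, and its Fourier transform is entire.

**Lemma 4.** *Let $\tau$ be even and admissible.*

*(a) If $\tau\in\mathcal F_{\exp}$, then $\hat\tau\in\mathcal W_{\exp}$. If $\hat\tau\in\mathcal W_{\exp}$, then $\tau$ agrees with a member of $\mathcal F_{\exp}$ outside a finite set.*

*(b) We have $\hat\tau\in\mathcal W_{\log}$ if and only if $\tau$ agrees with a member of $\mathcal F_{\log}$ outside the origin.*

*Proof.* Multiplying $\tau$ by $e^{-st^2}$ translates $\hat\tau$, and multiplying it by $-t^2$ differentiates $\hat\tau$.

(a) The transform of $\cosh(2\sqrt\xi\,t)$ is $\sqrt{\pi/y}\,e^{\xi/y}$. Differentiating in $\xi$ and translating, we see that the transforms of the even members of $\mathcal F_{\exp}$ form the span of the germs $(y+s)^{-1/2-n}e^{\xi/(y+s)}$. These germs and the exponential polynomials $\sum P_j(y)e^{\xi_jy}$ together span $\mathcal W_{\exp}$.

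If an exponential polynomial is the transform of an admissible distribution, it is polynomially bounded on a right half-plane. Then every $\xi_j$ is real and nonpositive, and the distribution is supported on the points $\pm\sqrt{-\xi_j}$.

(b) The even members of $\mathcal F_{\log}$ are spanned by the functions below, multiplied by $t^{2n}e^{-st^2}$. Negative powers are taken as Hadamard finite parts.

| $\tau(t)$ | $\hat\tau(y)$ |
|---|---|
| $\lvert t\rvert^m$, with $m\in\mathbb Z\setminus\{-1,-3,\dots\}$ | $\Gamma(\frac{m+1}2)\,y^{-(m+1)/2}$ |
| $\lvert t\rvert^{-2m-1}$, with $m\in\mathbb N$ | $\frac{(-1)^{m+1}}{m!}\,y^m(\log y+\text{const})$ |
| $t\operatorname{erf}(\omega t)$ | $\omega\,y^{-1}(y+\omega^2)^{-1/2}$ |
| $\log\lvert t\rvert$ | $-\frac12\sqrt{\pi/y}\,(\log y+\text{const})$ |
| $\Psi(\omega t)$ | $\frac14\sqrt{\pi/y}\,\log(1+\omega^2/y)$ |

The first, second and fourth rows come from the gamma integral. The third follows by integration by parts. The fifth follows by integrating the series
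$$\Psi(t)=\sum_{n\ge0}\frac{(-2)^n\,t^{2n+2}}{(2n+2)\,(2n+1)!!}$$
term by term. The even distributions supported at the origin transform exactly to the polynomials.

By partial fractions, the translates and derivatives of the first and third rows, together with the polynomials, span $\mathcal A$. Modulo $\mathcal A$, the translates and derivatives of the other rows span the logarithmic terms of (6). The second row gives those with $s=\infty$, the fourth those with $s'=\infty$, and the fifth those with $s$ and $s'$ finite. ∎

**Proof of Theorem 1.** By (1), $k_\sigma$ is elementary exactly when $F(\sigma,\sigma)$ is. The symmetry $(u,v)\mapsto(-u,-v)$ gives
$$F(\sigma,\sigma)=F(\sigma_+,\sigma_+)+F(\sigma_-,\sigma_-).$$
The first term is even in $\gamma$ and the second is odd. So the sum is elementary if and only if both terms are. For $\sigma_+$, the claim follows from Lemma 4 and Theorem 2 with $\mathcal S=\{\hat\sigma_+\}$.

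For $\sigma_-$, introduce the even admissible distributions $\tau_1=t\sigma_-$ and $\tau_2=\sigma_-'$. They satisfy
$$\sigma_-=\tau_1'-t\tau_2 . \tag{9}$$
Let each of $D_1,D_2$ be either multiplication by $t$ or differentiation. Transposing them onto $e^{-\alpha u^2-\beta v^2+2\gamma uv}$ multiplies that function by a combination of $1,u^2,uv,v^2$, with coefficients polynomial in $\alpha,\beta,\gamma$. Hence $F(D_1\tau,D_2\tilde\tau)$ is obtained from $F(\tau,\tilde\tau)$ by a differential operator with polynomial coefficients.

It follows, using (9), that $F(\sigma_-,\sigma_-)$ is elementary if and only if all four $F(\tau_i,\tau_j)$ are. By Theorem 2, this holds exactly when $\hat\tau_1,\hat\tau_2$ both lie in $\mathcal W_{\exp}$ or both lie in $\mathcal W_{\log}$. By Lemma 4 and (9), that is equivalent to $\sigma_-$ agreeing almost everywhere with a member of $\mathcal F_{\exp}$ or of $\mathcal F_{\log}$, respectively. ∎

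**Proof of Corollary 1.** In the coordinates $(a^2,b^2,\rho)$, the Gaussian density is killed by $\Box=\partial_\rho^2-4\,\partial_{a^2}\partial_{b^2}$. Hence $\Box k_\sigma=0$ and $\Box\Theta_\sigma=2\,\partial_\rho^2k_\sigma$. This gives
$$k_\sigma=\Theta_\sigma-\tfrac12\rho\,\partial_\rho\Theta_\sigma+\tfrac14\rho^2\,\Box\Theta_\sigma .$$
So each of $k_\sigma$ and $\Theta_\sigma$ is elementary if the other is.

Finally, Theorem 1 and the sufficiency proofs show that every elementary $k_\sigma$ arises from the two identities (3). The only operations used are differentiation, linear combination with algebraic coefficients, and the rational substitutions in (1) and (5). The right sides of (3) have the stated form, and these operations preserve it. ∎
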